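# Bagging Can Change the Rate of Convergence of Nearest Neighbor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known comparisons between the bagged 1-nearest neighbor estimate and the ordinary estimate with $\ell$ neighbors give them the same rate of convergence. We ask whether their rates agree for each individual distribution, and show that they do not. In every dimension $d\ge2$ there is a distribution, with a compactly supported density and a continuous regression function, for which bagging has risk $\mathrm O(n^{-1+\varepsilon})$ for all $\varepsilon>0$, while the ordinary estimate has risk at least $(\ln n)^{-3-\varepsilon}$ for every $\ell$, even a data-dependent one. The same distribution forces a logarithmic rate on triangular, quadratic and Samworth's optimal weights. For bounded responses and the standard tunings, every polynomial rate of the ordinary estimate passes to bagging, whereas a polynomial rate of bagging passes back only as $\mathrm O((\ln n)^{-2})$, and this order is optimal. On the real line, the two estimates attain the same polynomial rates slower than $n^{-1/2}$ for every design, and the exponent $1/2$ cannot be raised.

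*Index Terms* — Bagging, Nearest neighbor estimate, Rates of convergence, Tauberian theorems, Maxisets.

*AMS Classification*: 62G05, 62G20, 40E05.

# 1 Introduction

## 1.1 Bagging and nearest neighbors

Bagging (Breiman [3]) replaces a predictor by its average over random resamples of the data. For the 1-nearest neighbor (1-NN) predictor, this average has a closed form. Let $(\mathbf X_1,Y_1),\dots,(\mathbf X_n,Y_n)$ be independent copies of a pair $(\mathbf X,Y)$ in $\mathbb R^d\times[-1,1]$. Write $\mu$ for the law of $\mathbf X$ and $r(\mathbf x)=\mathbb E[Y\mid\mathbf X=\mathbf x]$. Let $Y_{(1)}(\mathbf x),\dots,Y_{(n)}(\mathbf x)$ be the responses ordered by Euclidean distance to $\mathbf x$, with ties resolved by index. The bagged estimate with resamples of size $k\le n$ is

$$r^\star_{k,n}(\mathbf x)=\sum_{i=1}^nV_iY_{(i)}(\mathbf x),$$

where

$$V_i=\Big(1-\frac{i-1}n\Big)^k-\Big(1-\frac in\Big)^k\qquad\text{or}\qquad V_i=\binom{n-i}{k-1}\Big/\binom nk$$

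for sampling with or without replacement, respectively (Hall and Samworth [10], Steele [15], Biau and Devroye [2]). All our results hold for both schemes. The ordinary estimate $r_{\ell,n}$ is the mean of $Y_{(1)},\dots,Y_{(\ell)}$. The two risks are

$$R_n^\star(k)=\mathbb E[r^\star_{k,n}(\mathbf X)-r(\mathbf X)]^2,\qquad R_n(\ell)=\mathbb E[r_{\ell,n}(\mathbf X)-r(\mathbf X)]^2.$$

Biau, Cérou and Guyader [1] proved that bagging achieves the minimax rate $n^{-2/(d+2)}$ when $r$ is Lipschitz, $\mathbf X$ is bounded and $d\ge3$. For $d=1$ their bound is $n^{-1/2}$. The ordinary estimate satisfies the same bounds, and they ask why one should then be interested in bagging. Their answer appeals to empirical performance and to the link with random forests.

The sharpest later comparison we know is that of Samworth [13]. In smooth classification problems, the ratio of the two optimally tuned excess risks tends to a constant, which is about $1.18$ for $d=1$, equals $1$ for $d=2$, and is below $1$ for $d\ge3$. Sun, Qiao and Cheng [17] compare the stability of the two rules, again up to a constant. Faster rates have been obtained under additional smoothness by allowing negative weights ([13], Demirkaya et al. [5]). Together, these results suggest that bagging alone can only affect constants.

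## 1.2 Comparing the rates for one distribution

We ask whether bagging can converge at a faster rate than every ordinary nearest neighbor estimate *for the same distribution*. To our knowledge, this question has not been studied. The variances of the two estimates have orders $k/n$ and $1/\ell$, which leads to the following terminology.

**Definition 1.1** *Let $0<a<1$. Bagging attains the rate $n^{-a}$ if $R_n^\star(\lceil n^{1-a}\rceil)=\mathrm O(n^{-a})$. The ordinary estimate attains it if $R_n(\lceil n^a\rceil)=\mathrm O(n^{-a})$.*

Comparing the sets of distributions on which a given rate is attained is the maxiset approach of Kerkyacharian and Picard [11]. We show in subsection 2.1 that the set for bagging always contains the set for the ordinary estimate. Our main result, in subsection 2.2, is that for $d\ge2$ bagging may attain all the rates $n^{-a}$ while $\min_\ell R_n(\ell)$ decreases only logarithmically. Subsection 2.3 shows that this is impossible on the line. Subsection 2.4 shows that the separation persists when $k$ and $\ell$ are chosen from the data. The longer proofs are in section 3.

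The starting point is that the two biases at a point are an Abel mean and a Cesàro mean of the same function. It is classical that a polynomial bound on Abel means gives only a logarithmic bound on Cesàro means (Freud [8]; see Korevaar [12], Chapter VII). The comparison of approximation methods as a Tauberian problem appears in Shapiro [14].

The classical examples concern one oscillating function, and hence one query point. The risk, however, averages over all query points. By Stone's lemma [16], a set of negligible mass in $\mathbb R^d$ cannot supply the neighbors of a set of large mass. The points that create the oscillation therefore have substantial mass, and their own bias must be controlled too. Our main new ingredient is a planar configuration in which these points create an oscillation without seeing it.

Below, $\Lambda$ and $\lambda$ are positive constants whose values may change from line to line. They may depend on the distribution and on fixed parameters.

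# 2 Rates of convergence

## 2.1 Weighted nearest neighbor estimates

Our lower bounds also cover the usual decreasing weights. Call $K:[0,\infty)\to[0,\infty)$ a *profile of order* $\beta\ge0$ if it is nonincreasing, vanishes on $(1,\infty)$, has integral $1$, and satisfies $K(1-t)\ge\lambda t^\beta$ for $0<t<1$. Let $R_n^K(\ell)$ be the risk of the estimate with weights

$$V_i=\int_{(i-1)/\ell}^{i/\ell}K(t)\,\mathrm dt,\qquad 1\le\ell\le n.$$

The ordinary estimate has $K=\mathbf 1_{[0,1]}$. Triangular and quadratic profiles have order $1$. So does $K(t)=(1+d/2)(1-t^{2/d})_+$, which gives the optimal nonnegative weights of [13].

As in Chaudhuri and Dasgupta [4], we index balls by their mass. Let $\rho_{\mathbf x}$ be the quantile function of $\|\mathbf X-\mathbf x\|$. For $0<t<1$, set

$$h_{\mathbf x}(t)=\mathbb E\big[Y\,\big|\,\|\mathbf X-\mathbf x\|=\rho_{\mathbf x}(t)\big],\qquad g_{\mathbf x}(t)=h_{\mathbf x}(t)-r(\mathbf x).$$

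Thus $h_{\mathbf x}$ lists the mean responses met by a growing ball around $\mathbf x$. With $\varphi_k(t)=k(1-t)^{k-1}$, define

$$A_{\mathbf x}(k)=\int_0^1\varphi_k(t)g_{\mathbf x}(t)\,\mathrm dt,\qquad C^K_{\mathbf x}(w)=\frac1w\int_0^wK(t/w)g_{\mathbf x}(t)\,\mathrm dt.$$

Let $\mathcal A(k)$ and $\mathcal C_K(w)$ be their norms in $L^2(\mu)$. We drop $K$ from the notation when $K=\mathbf 1_{[0,1]}$.

**Proposition 2.1** *For $1\le k,\ell\le n$,*

$$\Big|\sqrt{R_n^\star(k)}-\mathcal A(k)\Big|\le3\sqrt{\frac kn},\qquad\Big|\sqrt{R^K_n(\ell)}-\mathcal C_K(\ell/n)\Big|\le\frac{3K(0)}{\sqrt\ell}.$$

**Corollary 2.1** *Let $s=a/(2-2a)$. Bagging attains $n^{-a}$ if and only if $\mathcal A(k)=\mathrm O(k^{-s})$. The ordinary estimate attains $n^{-a}$ if and only if $\mathcal C(w)=\mathrm O(w^s)$ as $w\to0$.*

**Proof of Corollary 2.1** Proposition 2.1 gives the equivalences along $k_n=\lceil n^{1-a}\rceil$ and $w_n=\lceil n^a\rceil/n$. The sequence $(k_n)$ takes every positive integer value. If $(n+1)^{a-1}<w\le n^{a-1}$, then $0\le w_n-w\le2/n$. Since $|h_{\mathbf x}|\le1$, it follows that $|\mathcal C(w)-\mathcal C(w_n)|\le2(1-w/w_n)\le4n^{-a}$. ■

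To pass from $\mathcal A$ to $\mathcal C$, we use the polynomial approximation method of Karamata, Freud and Korevaar [8, 12]. Put

$$\mathcal D(k)^2=\int\!\!\int_0^1\varphi_k(t)g_{\mathbf x}(t)^2\,\mathrm dt\,\mu(\mathrm d\mathbf x).$$

**Proposition 2.2** *There is an absolute constant $\Lambda$ such that, for $0<w\le1/2$, $k=\lfloor1/w\rfloor$ and every integer $L\ge1$,*

$$\mathcal C(w)\le\Lambda6^L\max_{1\le j\le L}\mathcal A(jk)+\Lambda\min\Big(\frac1L,\frac{\mathcal D(k)}{\sqrt L}\Big).$$

**Theorem 2.1** *In any dimension and for any distribution:*

*(i) If the ordinary estimate attains $n^{-a}$, then so does bagging.*

*(ii) If bagging attains $n^{-a}$ for some $a$, then $R_n(\lceil n^{a'}\rceil)=\mathrm O((\ln n)^{-2})$ for every $a'\in(0,1)$.*

**Proof of Theorem 2.1** For $k\ge2$, let $W$ have the beta density $k(k-1)w(1-w)^{k-2}$. Then

$$\varphi_k(t)=\mathbb E\big[W^{-1}\mathbf 1_{[t\le W]}\big].\tag{2.1}$$

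Under the hypothesis of (i), this gives $\mathcal A(k)\le\mathbb E\,\mathcal C(W)\le\Lambda\mathbb EW^s=\mathrm O(k^{-s})$.

For (ii), take $L=\lceil s\ln(1/w)/(2\ln6)\rceil$ in Proposition 2.2. We obtain $\mathcal C(w)=\mathrm O(1/\ln(1/w))$, and Proposition 2.1 concludes. ■

## 2.2 Dimension two and higher

The loss in Theorem 2.1 (ii) really occurs. Let $\mathcal P$ be the class of distributions such that $\mathbf X$ has a density and compact support, $Y\in\{-1,1\}$, and $r$ is continuous with $|r|\le1/2$.

**Theorem 2.2** *Let $d\ge2$. There is a distribution in $\mathcal P$ with the following properties.*

*(i) Bagging attains the rate $n^{-a}$ for every $a\in(0,1)$.*

*(ii) For all large $n$,*

$$\min_{1\le\ell\le n}R_n(\ell)\ge\frac{\lambda}{(\ln n)^3(\ln\ln n)^2}.$$

*(iii) For every profile $K$ of order $\beta$ and all large $n$,*

$$\min_{1\le\ell\le n}R_n^K(\ell)\ge(\ln n)^{-8\beta-14}.$$

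*Moreover, given integers $1\le\ell_n\le n$ and positive numbers $\delta_n\to0$, the distribution can be chosen so that, in addition,*

*(iv) $R_n(\ell_n)\ge\delta_n(\ln n)^{-2}$ for infinitely many $n$.*

The geometry behind this theorem is contained in the next proposition. It places an arbitrary word in the plane so that a point labeled $0$ reads the word backwards, while a point labeled $\pm1$ first meets all the earlier points with its own label.

**Proposition 2.3** *Let $c_1=0$ and $c_2,\dots,c_N\in\{-1,0,1\}$. There are points $\mathbf z_1=\mathbf 0,\mathbf z_2,\dots,\mathbf z_N$ in $\mathbb R^2$ such that, for each $m\ge2$:*

*(i) The distance from $\mathbf z_m$ to $\{\mathbf z_1,\dots,\mathbf z_{m-1}\}$ exceeds the diameter of this set.*

*(ii) If $c_m=0$, then $\|\mathbf z_m-\mathbf z_{m-1}\|<\dots<\|\mathbf z_m-\mathbf z_1\|$.*

*(iii) If $c_m\ne0$, then among $\mathbf z_1,\dots,\mathbf z_{m-1}$ the points labeled $c_m$ are strictly closer to $\mathbf z_m$ than the others.*

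We apply it to words built from sign patterns that are orthogonal to polynomials of high degree. The kernels $\varphi_k$ almost annihilate these patterns, but a kernel with a cutoff does not. Set

$$p_j=(3/4)^j,\qquad I_j=[3p_j/2,\,2p_j].$$

The intervals $I_j$, $j\ge1$, cover $(0,1]$.

**Proposition 2.4** *Let $d\ge2$ and let $(\gamma_j)$ be positive and summable. There is a distribution in $\mathcal P$ such that $\mathcal A(k)=\mathrm O(k^{-s})$ for every $s>0$ and, for every profile $K$ of order $\beta$:*

*(i) For all large $j$ and all $w\in I_j$,*

$$\mathcal C(w)^2\ge\lambda\gamma_jj^{-2},\qquad\mathcal C_K(w)^2\ge\lambda\gamma_jj^{-8\beta-12}.$$

*(ii) For every $w_0\in(0,1)$, $\inf_{w_0\le w\le1}\mathcal C_K(w)>0$.*

**Proof of Theorem 2.2** In $\mathcal P$, the conditional variance of $Y$ is at least $3/4$. Hence $R_n^K(\ell)\ge\frac34\sum_iV_i^2\ge3/(4\ell)$. Combined with Proposition 2.1, this gives

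$$R_n^K(\ell)\ge\lambda\Big(\mathcal C_K(\ell/n)^2+\frac1\ell\Big).\tag{2.2}$$

Apply Proposition 2.4 with any summable sequence satisfying $\gamma_j\ge1/(j\ln^2(j+1))$. Statement (i) follows from Corollary 2.1. If $\ell/n\in I_j$ and $n\ge2$, then $j\le\Lambda\ln n$, so (2.2) gives (ii) and (iii).

If $\ell_n/n$ does not tend to $0$, statement (iv) follows from Proposition 2.4 (ii). Otherwise $\ell_n/n\in I_{j(n)}$ with $j(n)\to\infty$. Choose a subsequence along which the $j(n)$ are distinct and $\sqrt{\delta_n}$ is summable, and add $\sqrt{\delta_n}$ to $\gamma_{j(n)}$. Along this subsequence, $R_n(\ell_n)\ge\lambda\sqrt{\delta_n}(\ln n)^{-2}$ for large $n$, which proves (iv). ■

We add three remarks.

1. Statement (iv) shows that the order $(\ln n)^{-2}$ in Theorem 2.1 (ii) cannot be improved by any tuning fixed in advance. If $\ell$ may depend on the distribution, our results place the worst power of the logarithm between $2$ and $3$. We have not determined it.

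2. Continuity of $r$ cannot be strengthened to a Hölder condition. By Corollary 2.1 of [1], such a condition and a bounded support give the ordinary estimate a polynomial rate.

3. The design is very irregular. The theorem shows what bagging can do when $\mu$ is unrestricted, as in [1]. It does not predict large gains in the smooth models of [13].

## 2.3 Dimension one

On the line, neighborhoods move monotonically with the query point. This prevents the construction above, whatever the design. Let $Q$ be the quantile function of $\mu$. Let $f=r\circ Q$ on $(0,1)$ and $f=0$ elsewhere, and set

$$\Omega(w)=\sup_{|t|\le w}\|f(\cdot+t)-f\|_{L^2(\mathbb R)}.$$

**Theorem 2.3** *Let $d=1$, $0<a<1/2$ and $s=a/(2-2a)$. For any distribution, the following are equivalent:*

*(i) Bagging attains $n^{-a}$.*

*(ii) The ordinary estimate attains $n^{-a}$.*

*(iii) $\Omega(w)=\mathrm O(w^s)$, that is, $f$ belongs to the Besov space $B^s_{2,\infty}(\mathbb R)$.*

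The measure $\mu$ may have atoms, gaps or unbounded support. Condition (iii) is unchanged by a strictly increasing transformation of the covariate, so the same is true of (i) and (ii). The proof uses two inequalities.

**Proposition 2.5** *Let $d=1$ and $0<w,\eta<1$. Then*

$$\int\frac1w\int_0^wg_x(t)^2\,\mathrm dt\,\mu(\mathrm dx)\le2\Omega(w)^2\tag{2.3}$$

*and*

$$\Omega(\eta w)\le2\mathcal C(w)+\sqrt{2w}+\sqrt{2\eta}\,\Omega(w).\tag{2.4}$$

**Proof of Theorem 2.3** By (2.3) and Jensen's inequality, $\mathcal C\le\sqrt2\,\Omega$. Thus (iii) implies (ii), and (ii) implies (i) by Theorem 2.1.

Assume (i). Let $w\le1/2$ and $k=\lfloor1/w\rfloor$. The variable $W$ in (2.1) satisfies $\mathbb EW^2\le6w^2$, and subadditivity gives $\Omega(W)\le(1+W/w)\Omega(w)$. By (2.1) and (2.3),

$$\mathcal D(k)^2\le2\,\mathbb E\,\Omega(W)^2\le28\,\Omega(w)^2.$$

Insert Proposition 2.2 into (2.4). Since $s<1/2$ and $\mathcal A(jk)\le\Lambda w^s$, we get

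$$\Omega(\eta w)\le\Lambda6^Lw^s+\big(\Lambda L^{-1/2}+\sqrt{2\eta}\big)\Omega(w),$$

where $\Lambda$ does not depend on $L$, $\eta$ or $w$. Using $s<1/2$ again, choose $\eta$ and then $L$ so that the factor in parentheses is at most $\eta^s/2$. The numbers $u_m=\eta^{-ms}\Omega(\eta^m/2)$ then satisfy $u_{m+1}\le\Lambda+u_m/2$, and are therefore bounded. As $\Omega$ is nondecreasing, (iii) follows. ■

The equivalence fails for every $a>1/2$, even within the Lipschitz class of [1].

**Theorem 2.4** *For $d=1$ there is a distribution in $\mathcal P$, with $r$ infinitely differentiable, for which bagging attains $n^{-a}$ for every $a\in(0,1)$, while*

$$\min_{1\le\ell\le n}R_n(\ell)=n^{-1/2+\mathrm o(1)}.$$

Thus the one-dimensional exponent $1/2$ of [1] is also the threshold beyond which bagging and the ordinary estimate can have different rates.

## 2.4 Adaptation

The advantage of bagging requires no knowledge of the distribution. Let $\hat r_n^\star$ be the data-splitting estimate of [1], subsection 2.4. It computes $r^\star_{k,\lfloor n/2\rfloor}$ on the first $\lfloor n/2\rfloor$ observations and selects $k$ by minimizing the squared error on the others. For $|Y|\le1$, the inequality recorded there, based on Theorem 7.1 of [9], gives

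$$\mathbb E[\hat r_n^\star(\mathbf X)-r(\mathbf X)]^2\le2\min_kR^\star_{\lfloor n/2\rfloor}(k)+\Lambda\frac{\ln n}n.\tag{2.5}$$

**Theorem 2.5** *For the distributions constructed in Theorem 2.2 and every $\varepsilon>0$,*

$$\mathbb E[\hat r_n^\star(\mathbf X)-r(\mathbf X)]^2=\mathrm O(n^{-1+\varepsilon}),$$

*whereas*

$$\mathbb P\Big(\min_{1\le\ell\le n}\int(r_{\ell,n}-r)^2\,\mathrm d\mu\ge(\ln n)^{-3-\varepsilon}\Big)\to1.$$

The second statement covers every rule that selects one value of $\ell$ from the data, even a rule that knows the distribution. It does not cover choices of $\ell$ that vary with the query point.

# 3 Proofs

## 3.1 Proof of Proposition 2.1

Fix $\mathbf x$. Given their distances to $\mathbf x$, the observations are independent, and the law of each depends only on its own distance. Random tie-breaking therefore leaves the law of $(Y_{(i)}(\mathbf x))_{i\le n}$ unchanged. We may thus generate the sample as follows. Draw independent uniform variables $U_i$. Given $U_i$, draw $(\mathbf X_i,Y_i)$ from the law of $(\mathbf X,Y)$ conditioned on $\|\mathbf X-\mathbf x\|=\rho_{\mathbf x}(U_i)$. Order the observations by the $U_i$.

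Following Devroye, Györfi, Krzyżak and Lugosi [7], we compare the first $\ell$ neighbors with a ball of fixed mass. Put

$$S_\ell=\sum_{i\le\ell}Y_{(i)}(\mathbf x),\qquad T_\ell=\sum_{i=1}^nY_i\mathbf 1_{[U_i\le\ell/n]},\qquad N_\ell=\sum_{i=1}^n\mathbf 1_{[U_i\le\ell/n]}.$$

Since $T_\ell=S_{N_\ell}$ and $|Y|\le1$,

$$\Big|S_\ell-n\int_0^{\ell/n}h_{\mathbf x}\Big|\le|N_\ell-\ell|+|T_\ell-\mathbb ET_\ell|.\tag{3.1}$$

Each term on the right has second moment at most $\ell$.

Let $V_1\ge\dots\ge V_n\ge V_{n+1}=0$ have sum $1$. Summation by parts and the Cauchy–Schwarz inequality give

$$\Big\|\sum_iV_iY_{(i)}(\mathbf x)-\int_0^1nV_{\lceil nt\rceil}h_{\mathbf x}(t)\,\mathrm dt\Big\|_{L^2(\mathbb P)}\le2\sum_\ell(V_\ell-V_{\ell+1})\sqrt\ell\le2\sqrt{V_1}.\tag{3.2}$$

Suppose that $V_i=\int_{(i-1)/n}^{i/n}\varphi$ for a nonincreasing density $\varphi$ on $[0,1]$. Then both $V_1$ and $\int_0^1|nV_{\lceil nt\rceil}-\varphi(t)|\,\mathrm dt$ are at most $\varphi(0)/n$. The estimate is therefore within $2\sqrt{\varphi(0)/n}+\varphi(0)/n$ of $\int\varphi h_{\mathbf x}$ in $L^2(\mathbb P)$. This applies to bagging with replacement, with $\varphi=\varphi_k$, and to profiles, with $\varphi(t)=(n/\ell)K(nt/\ell)$. Note that $K(0)\ge1$.

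Without replacement, the estimate averages the response of the nearest point over all subsets of size $k$. Its mean is exactly $\int\varphi_kh_{\mathbf x}$, because $\varphi_k$ is the density of the minimum of $k$ uniform variables. By (3.2), its standard deviation is at most $2\sqrt{V_1}=2\sqrt{k/n}$.

In each case, the triangle inequality in $L^2(\mathbb P\otimes\mu)$ finishes the proof.

## 3.2 Proof of Proposition 2.2

Substitute $y=(1-t)^k$ and write $\psi_{\mathbf x}(y)=g_{\mathbf x}(t)$. Then

$$A_{\mathbf x}(jk)=j\int_0^1y^{j-1}\psi_{\mathbf x}(y)\,\mathrm dy,\qquad C_{\mathbf x}(w)=\int_0^1\phi\,\psi_{\mathbf x},\qquad\mathcal D(k)^2=\int\!\!\int_0^1\psi_{\mathbf x}^2\,\mathrm dy\,\mu(\mathrm d\mathbf x),$$

where

$$\phi(y)=\frac{y^{1/k-1}}{kw}\mathbf 1_{[y\ge(1-w)^k]}.$$

We have $kw\ge1/2$ and $(1-w)^k\ge1/4$. Thus $0\le\phi\le8$, and the variation of $\phi$ is at most $16$.

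The Jackson kernel ([6], Chapter 7) provides an even nonnegative trigonometric polynomial $J$ of degree less than $L$ with $\int_{-\pi}^\pi J=1$ and $\int_{-\pi}^\pi|\theta|J(\theta)\,\mathrm d\theta\le\Lambda/L$. Convolving $\phi((1+\cos\theta)/2)$ with $J$ produces $P((1+\cos\theta)/2)$, where $P$ is a polynomial of degree less than $L$ and $0\le P\le8$ on $[0,1]$. A translation by $\theta$ changes a function in $L^1$ by at most $|\theta|$ times its variation. Hence

$$\int_0^1|\phi-P|\le\frac\Lambda L,\qquad\int_0^1|\phi-P|^2\le\frac{8\Lambda}L.\tag{3.3}$$

The coefficients of $P$ in the Chebyshev basis $T_m(2y-1)$ are at most $16$ in absolute value. The absolute values of the monomial coefficients of $T_m(2y-1)$ sum to $|T_m(-3)|\le6^m$. Those of $P$ therefore sum to at most $\Lambda6^L$. It follows that the $L^2(\mu)$ norm of $\int_0^1P\psi_{\mathbf x}$ is at most $\Lambda6^L\max_{j\le L}\mathcal A(jk)$.

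By (3.3) and $|\psi_{\mathbf x}|\le2$, the norm of $\int_0^1(\phi-P)\psi_{\mathbf x}$ is at most $\Lambda/L$. By (3.3) and the Cauchy–Schwarz inequality, it is also at most $\Lambda\mathcal D(k)/\sqrt L$.

## 3.3 Proof of Proposition 2.3

We construct $\mathbf z_m=(x_m,y_m)$ inductively, so that the $y_m$ increase strictly and $x_m$ has sign $c_m$. In particular, $x_m=0$ when $c_m=0$. Let $T$ be large.

If $c_m=0$, take $\mathbf z_m=(0,T)$. For $i<m$,

$$\|\mathbf z_m-\mathbf z_i\|^2=T^2-2Ty_i+\mathrm O(1)\qquad(T\to\infty).$$

The earlier points are thus met in order of decreasing ordinate, which is (ii).

If $c_m\ne0$, take $\mathbf z_m=(c_mT,\,y_{m-1}+1)$. Then

$$\|\mathbf z_m-\mathbf z_i\|^2=T^2-2Tc_mx_i+\mathrm O(1).$$

Since $c_mx_i>0$ exactly when $c_i=c_m$, we obtain (iii). In both cases, (i) holds for large $T$.

## 3.4 Proof of Proposition 2.4

**Patterns and blocks.** For an integer $L\ge2$, define

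$$\sigma_L\big(\sin^2(\theta/2)\big)=\operatorname{sign}\sin(L\theta),\qquad0<\theta<\pi,$$

and $\sigma_L=0$ outside $(0,1)$. This function has $L$ steps with values $\pm1$. It is the classical extremal sign function of $L^1$ polynomial approximation ([6], Chapter 3), and

$$\int_0^1P\sigma_L=0\quad\text{for every polynomial }P\text{ of degree at most }L-2.\tag{3.4}$$

Indeed, $P(\sin^2(\theta/2))\sin\theta$ is a sine polynomial of degree less than $L$, whereas the frequencies of $\operatorname{sign}\sin(L\theta)$ are multiples of $L$.

Suppose that integers $L_j\ge2$ are given. A *pattern of level $j$* is a function $t\mapsto\sigma_{L_j}((t-v)/p_j)$ with $v\ge p_j$. Put $H_j=8L_j^2$. The *blocks of level $j$* are the $H_j+1$ functions

$$\chi_{j,m}(t)=\sigma_{L_j}\Big(\frac{t-q_{j,m}}{p_j}\Big),\quad0<t<q_{j,m}+p_j,\qquad q_{j,m}=p_j\Big(1+\frac m{H_j}\Big),\quad0\le m\le H_j.$$

A block is a zero step of length $q_{j,m}\ge p_j$ followed by a pattern. Its total length lies in $[2p_j,3p_j]$.

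**The words.** Set $M_i=2^{-i}$ and $b_i=2^{-i^2}$ for $i\ge1$. Choose $2\le J_1<J_2<\cdots$ such that

$$3i^2\sum_{j\ge J_i}\big(b_i^{-2}\gamma_j+9j^2p_j\big)\le M_i/4.\tag{3.5}$$

For $J_i\le j<J_{i+1}$, put

$$L_j=ij\le j^2,\qquad N_j=\Big\lceil\frac{i^2b_i^{-2}\gamma_j}{(H_j+1)p_j}\Big\rceil.$$

Fix $i$. Concatenate, in any order, $N_j$ copies of every block of every level $j\in[J_i,J_{i+1})$. Since $H_j+1\le9i^2j^2$, inequality (3.5) shows that the resulting step function has length at most $M_i/4$. Form the word $c_1,\dots,c_N$ that begins with $0,1,-1,0$ and continues with the values of these steps, read from right to left.

**The distribution.** Place this word in a coordinate plane of $\mathbb R^d$ by Proposition 2.3. Replace the points $\mathbf z_m$ by disjoint closed balls $B_m$ of $\mathbb R^d$ centered at them. Take the balls so small that every strict inequality between distances of centers, including zero distances, remains true for arbitrary points of the corresponding balls.

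For $m\ge5$, give $B_m$ a mass equal to the length of its step. Divide the rest of $M_i$ equally among $B_2$, $B_3$ and $B_4$, so that each receives at least $M_i/4$. Spread the mass uniformly in each ball. Set $r=b_ic_m$ on $B_m$ for $m\ge2$, and let $G_i=B_2\cup\dots\cup B_N$.

The ball $B_1$, centered at the origin, is reserved for the next configurations. Successively for $i=1,2,\dots$, shrink configuration $i+1$ so that all its balls lie within the first ball of configuration $i$, and so that the diameters tend to $0$.

This defines a probability measure $\mu$ with a density and with compact support $\{\mathbf 0\}\cup\bigcup_iG_i$. With $r(\mathbf 0)=0$, the function $r$ is continuous on the support because $b_i\to0$. Extend it continuously to $\mathbb R^d$ with $|r|\le1/2$, and let $Y\in\{-1,1\}$ have conditional mean $r$.

**The bias of bagging.** We check the assumptions of technical Lemma 3.1. Assumption (a) is clear, and $L_j/j\to\infty$. If $\mathbf x\in G_i$ and $i'<i$, then $\mathbf x$ and $G_{i'+1}$ both lie in the first ball of configuration $i'$. This gives (b).

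For (c), let $\mathbf x\in B_m\subset G_i$. By (b) and Proposition 2.3 (i), a growing ball around $\mathbf x$ covers $B_1,\dots,B_m$ before meeting the rest of the support. There are two cases.

- If $c_m=\pm1$, it first covers those of $B_2,\dots,B_m$ that are labeled $c_m$. These include $B_2$ or $B_3$. Hence $g_{\mathbf x}=0$ on $(0,M_i/4)$.
- If $c_m=0$, it first covers $B_m,B_{m-1},\dots,B_4$, in this order. Hence $g_{\mathbf x}/b_i$ begins with a concatenation of complete blocks, empty if $m=4$, followed by a zero step of length at least $M_i/4$. For $m\ge5$, the first block is the one whose zero step is $B_m$.

Thus (c) holds, and $\mathcal A(k)=\mathrm O(k^{-s})$ for every $s$.

**Proof of (i).** Let $w\in I_j$ with $J_i\le j<J_{i+1}$. By the second case above, each block $\chi_{j,m}$ is the initial part of $g_{\mathbf x}/b_i$ on a set of mass at least $N_jp_j$. These sets are disjoint, and $w$ does not exceed the length of the block. Technical Lemma 3.2 gives

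$$\mathcal C(w)^2\ge\frac{H_j}4N_jp_j\Big(\frac{b_i}{32L_j}\Big)^2\ge\frac{\gamma_j}{5\cdot32^2j^2}$$

and

$$\mathcal C_K(w)^2\ge\lambda N_jp_jb_i^2L_j^{-4\beta-4}\ge\lambda\gamma_jL_j^{-4\beta-6}\ge\lambda\gamma_jj^{-8\beta-12}.$$

**Proof of (ii).** Choose $i\ge2$ with $K(0)2^{1-i}\le w_0/2$. A growing ball around $\mathbf x\in G_i$ first covers $\bigcup_{i'\ge i}G_{i'}$, which has mass $2^{1-i}$ and on which $|r|\le b_i$. It then covers $G_{i-1},\dots,G_1$. In each of these sets it meets the balls in order of index, because $\|\mathbf z_m\|$ increases strictly by Proposition 2.3 (i). Hence the restriction of $h_{\mathbf x}$ to $(2^{1-i},1)$ is the same for all $\mathbf x\in G_i$.

For $w\ge w_0$, it follows that $w^{-1}\int_0^wK(t/w)h_{\mathbf x}(t)\,\mathrm dt$ is within $b_i/2$ of a number independent of $\mathbf x\in G_i$. But $r=b_i$ on $B_2$ and $r=-b_i$ on $B_3$. On one of these balls, $|C^K_{\mathbf x}(w)|\ge b_i/2$. Therefore $\mathcal C_K(w)^2\ge M_ib_i^2/16$.

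## 3.5 Proof of Proposition 2.5

Let $F$ be the distribution function of $\mu$. For $u\in(0,1)$, put $x=Q(u)$ and $\rho=\rho_x(w)$. In the representation of subsection 3.1, the measure $\mathbb P(X_1\in\cdot\,,U_1\le w)$ consists of $\mu$ restricted to $(x-\rho,x+\rho)$ and of portions of the possible atoms at $x\pm\rho$. It is therefore the image under $Q$ of Lebesgue measure on an interval $[v(u),v(u)+w]$.

If $\rho>0$, take $v(u)$ to be $F(x-\rho)$ minus the mass retained at $x-\rho$. If $\rho=0$, then $\mu(\{x\})\ge w$, and we take $v(u)=\min(u,F(x)-w)$. In both cases $u-w\le v(u)\le u$ and, writing $F_-$ for left limits,

$$F_-(x-\rho)\le v(u)\le F(x-\rho),\qquad F_-(x+\rho)\le v(u)+w\le F(x+\rho).\tag{3.6}$$

The function $v$ is nondecreasing. To see this, let $u<u'$, with corresponding $x\le x'$ and $\rho,\rho'$. The case $x=x'$ follows from the definition. If $x<x'$, then $x-\rho<x'-\rho'$ or $x+\rho<x'+\rho'$, and (3.6) gives $v(u)\le v(u')$ in either case.

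By the conditional Jensen inequality,

$$\int_0^wg_x(t)^2\,\mathrm dt\le\int_{v(u)}^{v(u)+w}(f(y)-f(u))^2\,\mathrm dy\le\int_{-w}^w(f(u+t)-f(u))^2\,\mathrm dt.$$

Integration in $u$ proves (2.3).

Next, let $\Phi(y)=w^{-1}\int_y^{y+w}f$, so that $\|\Phi'\|_2\le\Omega(w)/w$. Put $f_w=\Phi\circ v$ on $(0,1)$ and $f_w=0$ elsewhere. Then $|f_w|\le1$ and $\|f_w-f\|_2=\mathcal C(w)$.

Let $0<t\le w$. We have $0\le v(u+t)-v(u)\le2w$. Moreover, for each $y$, monotonicity shows that the set $\{u:v(u)<y<v(u+t)\}$ has measure at most $t$. The Cauchy–Schwarz inequality and Fubini's theorem give

$$\begin{aligned}\|f_w(\cdot+t)-f_w\|_2^2&\le2t+2w\int_0^{1-t}\int_{v(u)}^{v(u+t)}\Phi'(y)^2\,\mathrm dy\,\mathrm du\\&\le2t+\frac{2t}w\Omega(w)^2.\end{aligned}$$

The term $2t$ accounts for the endpoints of $(0,1)$. Taking $t\le\eta w$ and using the triangle inequality yields (2.4).

## 3.6 Proof of Theorem 2.4

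We use the patterns and blocks of subsection 3.4 with $L_j=j^2$. Number the pairs $(j,m)$, $j\ge j_0$, $0\le m\le H_j$, in lexicographic order by $i=2,3,\dots$. Then $i\le10j^5$, so we can choose $j_0\ge2$ such that $p_j\le i^{-2}/10$ for every pair.

For the pair numbered $i$, extend the block $\chi_{j,m}$ by consecutive copies of its pattern, until it contains $\lfloor i^{-2}/p_j\rfloor$ copies in all. The resulting step function has length $M_i\in[i^{-2},1.2\,i^{-2}]$. By (3.4), its positive and negative steps have the same total length, which is at least $M_i/4$.

Put $\xi_i=i^{-2}/100$ and $b_i=\frac12\exp(-\ln^2i)$. Represent the zero step by a small closed interval centered at $1/i$. Represent the successive nonzero steps by small closed intervals at strictly increasing distances from $1/i$, all between $\xi_i$ and $1.1\xi_i$. Positive steps go to the right and negative steps to the left. Take the intervals so short that every point of the central interval meets them one after another in this order.

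Give each interval, uniformly, a mass equal to the length of its step. Let $r$ equal $b_i$ times the value of the step, and call the union of these intervals $G_i$. Since $\sum_{i\ge2}M_i<1$, we can put the remaining mass uniformly on $G_1=[0.9,1]$, with $r=0$ there and $b_1=1/2$.

Let $\zeta$ be a smooth odd function supported in $[-2,2]$, with $|\zeta|\le1$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,1.1]$. On the support of $\mu$,

$$r(x)=\sum_{i\ge2}b_i\,\zeta\big((x-1/i)/\xi_i\big).$$

The summands have disjoint supports. The series and all its derivatives converge uniformly, because $b_i$ decreases faster than any power of $i$. Thus $r$ is infinitely differentiable, and taking $Y\in\{-1,1\}$ gives a distribution in $\mathcal P$.

A growing interval around a point of $G_i$ covers $G_i$ before any other group, and meets $G_{i-1},\dots,G_1$ in this order. From the central interval, it reads the prescribed step function. From either side, it first covers that entire side. Lemma 3.1 applies, so bagging attains every rate $n^{-a}$.

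Let $w\in I_j$ with $j\ge j_0$. By Lemma 3.2 (i), some index $i$ of level $j$ satisfies

$$\mathcal C(w)^2\ge p_j\Big(\frac{b_i}{32j^2}\Big)^2=w^{1+\mathrm o(1)},$$

because $\ln(1/b_i)=\mathrm O(\ln^2j)$.

For $w\ge w_0>0$, choose $i\ge2$ with $\mu([0,3/i])<w_0$. For every $x\in G_i$, the ball of mass $w$ around $x$ contains the leftmost portion of mass $w$ of the design. Its mean response is the same for all such $x$. Since $r=\pm b_i$ on the two sides of $G_i$, we get $\mathcal C(w)^2\ge M_ib_i^2/2$.

Consequently, for each $\varepsilon>0$, we have $\mathcal C(w)^2\ge\lambda w^{1+\varepsilon}$ on $(0,1]$. By (2.2),

$$R_n(\ell)\ge\lambda\big((\ell/n)^{1+\varepsilon}+1/\ell\big)\ge\lambda n^{-(1+\varepsilon)/2}.$$

Finally, for a bounded design on the line and a Lipschitz regression function, Theorem 2.1 (i) of [1] gives $R_n(\ell)\le\Lambda(1/\ell+\ell/n)$. This provides the matching upper bound.

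## 3.7 Proof of Theorem 2.5

The first statement follows from (2.5) and Theorem 2.2 (i). For the second, set $\ell_0=\lceil(\ln n)^{3+\varepsilon/2}\rceil$.

**Large $\ell$.** By Proposition 2.4 and the choice of $(\gamma_j)$, we have $\mathcal C(\ell/n)^2\ge(\ln n)^{-3-\varepsilon/4}$ for all $\ell\le n$ once $n$ is large. Let $\Delta_\ell$ be the $L^2(\mu)$ norm of $r_{\ell,n}(\mathbf x)-r(\mathbf x)-C_{\mathbf x}(\ell/n)$.

The two terms on the right of (3.1) come from sums of independent, centered, bounded variables with total variance at most $\ell$. Rosenthal's and Jensen's inequalities give $\mathbb E\Delta_\ell^{2\nu}\le\Lambda\ell^{-\nu}$ for each fixed integer $\nu\ge2$. Therefore

$$\mathbb P\big(\exists\,\ell\ge\ell_0:\Delta_\ell>\mathcal C(\ell/n)/2\big)\le\Lambda(\ln n)^{(3+\varepsilon/4)\nu}\ell_0^{1-\nu}.$$

This tends to $0$ if $\nu$ is large enough. Outside this event, the loss is at least $\mathcal C(\ell/n)^2/4$ for all $\ell\ge\ell_0$.

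**Small $\ell$.** Let $B$ be the ball $B_4$ of $G_1$. On $B$, the density is constant and $r=0$, and $B$ is at positive distance from the rest of the support. Cover $B$ by $\mathrm O(\sqrt n)$ subsets of $B$ with diameter at most $n^{-1/(2d)}$ and mass at least $\lambda n^{-1/2}$. By Chernoff's bound, with probability tending to $1$ each subset contains at least $\ell_0$ observations. Condition on covariates with this property.

For $\ell<\ell_0$, let $E_i$ be the set of $\mathbf x\in B$ that have $\mathbf X_i$ among their $\ell$ nearest neighbors. Every point of $E_i$ is within $n^{-1/(2d)}$ of $\mathbf X_i$. Thus $\mu(E_i)\le\Lambda n^{-1/2}$ and, for large $n$, $E_i$ is empty unless $\mathbf X_i\in B$. The loss is at least

$$Z_\ell=\int_Br_{\ell,n}^2\,\mathrm d\mu=\frac1{\ell^2}\sum_{i,i'}Y_iY_{i'}\,\mu(E_i\cap E_{i'}),$$

and the responses that contribute are independent symmetric signs. Since $\sum_i\mathbf 1_{E_i}=\ell$ on $B$, the conditional mean of $Z_\ell$ is $\mu(B)/\ell$. Its conditional variance is

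$$\frac2{\ell^4}\sum_{i\ne i'}\mu(E_i\cap E_{i'})^2\le\frac2{\ell^2}\max_i\mu(E_i)\le\frac\Lambda{\ell^2\sqrt n}.$$

By Chebyshev's inequality, $Z_\ell\ge\mu(B)/(2\ell_0)$ for all $\ell<\ell_0$, except with probability $\mathrm O(\ell_0/\sqrt n)$. The lower bounds in both ranges exceed $(\ln n)^{-3-\varepsilon}$ for large $n$.

## 3.8 Two technical lemmas

Patterns and blocks are those defined in subsection 3.4.

**Lemma 3.1** *Suppose that $L_j/j\to\infty$ and that $\mu$ is carried by disjoint sets $G_i$, $i\ge1$, with masses $M_i>0$. Assume the following.*

*(a) We have $|r|\le b_i$ on $G_i$, where $1\ge b_1\ge b_2\ge\dots>0$ and $b_i=\mathrm O(\min(M_i,M_{i+1})^s)$ for every $s>0$.*

*(b) If $\mathbf x\in G_i$ and $i'<i$, every point of $G_{i'+1}$ is strictly closer to $\mathbf x$ than every point of $G_{i'}$.*

*(c) If $\mathbf x\in G_i$, there is $\tau\ge M_i/4$ such that, on $(0,\tau)$, the function $g_{\mathbf x}/b_i$ is a finite, possibly empty, sum of patterns supported on nonoverlapping subintervals of $[0,\tau]$.*

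*Then $\mathcal A(k)=\mathrm O(k^{-s})$ for every $s>0$.*

**Proof of Lemma 3.1** Consider a pattern on $[v,v+p]$, where $p=p_j\le v$, and put $m=L_j-1$. On this interval, the Taylor polynomial of $\varphi_k$ of degree $m-1$ at the midpoint has error at most

$$k2^{-m}\binom{k-1}mp^m(1-p)^{k-1-m}\le k2^{-m},$$

since a binomial probability is at most $1$. The error is zero if $m>k-1$. By (3.4), the pattern is orthogonal to the Taylor polynomial. Using also $\varphi_k\le k(1-p)^{k-1}$ on the interval, we obtain

$$\Big|\int_v^{v+p}\varphi_k(t)\,\sigma_{L_j}\Big(\frac{t-v}p\Big)\mathrm dt\Big|\le kp\min\big(2^{1-L_j},(1-p)^{k-1}\big).$$

The lengths of the patterns in (c) sum to at most $1$, so

$$\Big|\int_0^\tau\varphi_kg_{\mathbf x}\Big|\le k\sup_j\min\big(2^{1-L_j},(1-p_j)^{k-1}\big).$$

If $p_j\ge k^{-1/2}$, the second term of the minimum is at most $e^{-(k-1)/\sqrt k}$. Otherwise $j\ge\lambda\ln k$, and $L_j/\ln k\to\infty$ uniformly over these $j$. The right-hand side is thus $\mathrm O(k^{-s})$ for every $s$.

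Now let $t>\tau$. Let $i'\le i$ be the smallest index such that $G_{i'}$ meets the closed ball of radius $\rho_{\mathbf x}(t)$ around $\mathbf x$. For almost every such $t$, we have $|g_{\mathbf x}(t)|\le2b_{i'}$. If $i'=i$, then $t\ge M_{i'}/4$. If $i'<i$, the open ball contains $G_{i'+1}$ by (b), so $t\ge M_{i'+1}$. In both cases (a) gives $|g_{\mathbf x}(t)|\le\Lambda t^s$, with $\Lambda$ independent of $\mathbf x$. Since $\int_0^1\varphi_k(t)t^s\,\mathrm dt=\mathrm O(k^{-s})$, the lemma follows. ■

**Lemma 3.2** *Let $w\in I_j$.*

*(i) For at least $H_j/4$ values of $m$,*

$$\Big|\frac1w\int_0^w\chi_{j,m}(t)\,\mathrm dt\Big|\ge\frac1{32L_j}.$$

*(ii) If $K$ is a profile of order $\beta$, then for some $m$,*

$$\frac1w\int_0^wK(t/w)\chi_{j,m}(t)\,\mathrm dt\ge\lambda L_j^{-2\beta-2},$$

*where $\lambda$ depends only on $K$.*

**Proof of Lemma 3.2** We omit the index $j$. The numbers $t_m=(w-q_m)/p$ form a grid of mesh $1/H$, with $t_0\ge1/2$ and $t_H\le0$. At least $H/2$ of them lie in $[0,1/2]$. For these,

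$$\frac1w\int_0^w\chi_m=\frac pw\,S(t_m),\qquad S(t)=\int_0^t\sigma_L,$$

and $p/w\ge1/2$.

On $[0,1]$, the function $S$ has $L$ affine pieces with slopes $\pm1$. The set where $|S|<1/(16L)$ is therefore covered by $L$ intervals of length $1/(8L)$. It contains at most $H/8+L\le H/4$ grid points. This proves (i).

For (ii), choose $m$ with $1/(2L^2)\le t_m\le1/L^2$, which is possible because $H=8L^2$. Since $\sin^2(\pi/(2L))\ge L^{-2}$, we have $\sigma_L=1$ on $(0,t_m)$. The quantity in (ii) thus equals

$$\int_{1-t_mp/w}^1K(t)\,\mathrm dt\ge\int_0^{1/(4L^2)}K(1-t)\,\mathrm dt\ge\lambda L^{-2\beta-2}.\qquad■$$
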